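# Testing for Structural Changes in Multivariate Volatility without Moments or Symmetry: The Gaussian Rate in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the $d\times d$ volatility matrix in $u_t=\Sigma_t^{1/2}\varepsilon_t$, $t\le T$, is constant when the innovation law is unknown. For independent Gaussian data, a path that is constant on $N$ time blocks becomes detectable when its mean squared Frobenius variation is of order $d\sqrt N/T$. We construct a bounded-score test that detects variation of order $L^2d\sqrt N/T$ under independent innovations of arbitrary law. Here $L$ measures the logarithmic spread of portfolio returns, and it is bounded for Gaussian, Student and independent Cauchy innovations. No moments, densities, symmetry or independence of coordinates are required. Geometric $\beta$-mixing costs a factor of order at most $\log(2dL)$. The power result assumes innovations normalized by their Cauchy scatter matrix, eigenvalues of $\Sigma_t$ bounded above and away from zero, and a mildly regular path. It also assumes that $d$, $L$ and a conditioning constant are $o(T^{1/100})$. Lower bounds show that the dependence on $d$, $N$, $T$ and $L$ is optimal. Some polynomial restriction on the dimension is necessary: if $d/T^3\to\infty$, there are laws with bounded $L$ under which a break of squared Frobenius size $6d$ cannot be detected.

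**JEL Codes**: C12, C14, C32.

**Keywords**: Structural change; Multivariate volatility; Heavy tails; Growing dimension; Minimax testing.

## 1 Introduction

Portfolio and risk calculations often treat the unconditional volatility matrix as constant. Tests of this hypothesis based on squares and cross-products, such as those of Aue et al. (2009), need at least four moments, which asset returns may not have. Wu, Wu, Xiao and Zhang (2026), henceforth WWXZ, remove this requirement by aggregating bounded quantile scores of the products $u_{it}u_{jt}$. Their theory assumes smooth densities and a fixed dimension, and their consistency theorem is stated in terms of a quantile-score signal. They leave growing dimension open. This raises a basic question: as assets are added, how much power must be given up for freedom from moment conditions?

The Gaussian benchmark is known. Cai and Ma (2013) show that a covariance matrix can be distinguished from the identity at Frobenius distance $\sqrt{d/T}$, well below the estimation error $d/\sqrt T$. Moen (2024) gives operator-norm change-point rates for sub-Gaussian data. Frobenius tests for non-Gaussian data rely on special structure. Li and Chen (2012) assume eight moments and pseudo-independent components, and Dörnemann (2025) treats elliptical models. Rank and sign methods reduce moment requirements under elliptical symmetry (Hallin and Paindaveine, 2008; Zou et al., 2014; Feng, 2026). Robustness can also be expensive. Under adversarial contamination, testing a covariance matrix requires essentially as many observations as estimating it (Diakonikolas and Kane, 2021).

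This paper shows that, in the multiplicative volatility model, an arbitrary innovation law costs only a factor $L$ in the detection radius. The constant $L$ describes the central part of univariate portfolio distributions. The result holds under the normalization, path and growth conditions of Section 3. We know of no earlier test that attains the Gaussian Frobenius rate without restricting either the moments or the cross-sectional structure of the innovations.

The main step is to find a replacement for $u_tu_t^\top$. Spatial signs are not sufficient, because they ignore scale and can be too noisy by a power of $d$. Quantile scores of suitably chosen portfolios measure any single quadratic form of the change with an error that does not depend on $d$. We use this second kind of score along the directions in which the first is noisy. The combination is bounded, responds to a small change by reproducing it, and has a covariance operator of Gaussian size in Hilbert–Schmidt norm.

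Section 2 defines the model and the test. Section 3 gives its size and power and two impossibility results. Section 4 contains examples, and Section 5 concludes. Proofs are in the Appendix.

We write $|x|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator, Frobenius and nuclear norms. The space $\mathbb S$ of symmetric $d\times d$ matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. On $\mathbb S$, $\mathrm{Id}$ is the identity, $A\otimes A$ is the operator $B\mapsto\langle A,B\rangle A$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Finally,
$$\partial_Hf(x)=\nabla f(x)^\top Hx,\qquad \Theta(x)=\frac{xx^\top}{|x|^2},\qquad m(x)=\frac{xx^\top}{1+|x|^2},$$
where $\Theta(0)=\partial_H\Theta(0)=0$.

## 2 The Model and The Test

### 2.1 Model Specification and Hypotheses

As in Hafner and Linton (2010) and WWXZ, we observe
$$u_t=\Sigma_t^{1/2}\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$
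The matrices $\Sigma_t$ are deterministic, positive definite and unknown, $\Sigma_t^{1/2}$ is the symmetric root, and $\{\varepsilon_t\}$ is strictly stationary. The dimension, the path and the innovation law may all depend on $T$. The null hypothesis $\mathbb H_0$ is that $\Sigma_t$ does not depend on $t$.

To measure the size of a change, $\Sigma_t$ must be identified. The usual convention $E\varepsilon_t\varepsilon_t^\top=I$ needs two moments, so we use its bounded analogue
$$E\,m(\varepsilon_t)=I/(d+1). \tag{2}$$
This makes $\Sigma_t$ the Cauchy M-functional of scatter of $u_t$. Every law with a density can be brought to the form (2) by a linear map (Kent and Tyler, 1991; Dümbgen et al., 2015). For laws invariant under permutations and sign changes, a scalar suffices. Like the usual convention, (2) is part of the model, since it specifies the vector on which the symmetric root acts.

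Divide the sample into $N$ equal blocks, with $2\le N\le T^{3/4}$. Let $\bar\Sigma$ be the overall mean of $\Sigma_t$, and let $\bar\Sigma_{[t]}$ be its mean over the block containing $t$. The total and within-block variations are
$$\Delta^2=\frac1T\sum_t\|\Sigma_t-\bar\Sigma\|_F^2,\qquad \Omega^2=\frac1T\sum_t\|\Sigma_t-\bar\Sigma_{[t]}\|_F^2 .$$

### 2.2 The U-statistic Test

Put $D=T^{1/100}$ and take an integer $q\asymp(\log T)^2$. Assume that $8qN$ divides $T$, discarding $o(T)$ final observations if necessary. Cut the sample into cells of length $2q$, and call the first $q$ dates of each cell a *chunk*. Assign the chunks cyclically to folds $0,1,2,3$, so that each fold has $n=T/(8q)$ chunks. The first date of a chunk is a *sampling date*. A *window* is an interval of $\lceil\sqrt T\rceil$ dates.

**Preliminary scan.** Let $\widehat P$ be a measurably chosen positive definite matrix, with condition number at most $D$, that solves the sample version of (2) approximately. Specifically, the average of $m(\widehat P^{-1/2}u_t)$ over the sampling dates of fold 0 in the first window must be within $T^{-1/5}$ of $I/(d+1)$ in Frobenius norm. If no such matrix exists, put $\widehat P=I$.

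In each window, average $m(\widehat P^{-1/2}u_t)$ over the sampling dates of fold 1. The scan rejects if two of these averages differ by more than $T^{-1/5}$ in Frobenius norm. Its only purpose is to catch large changes.

The rest of the test uses $x_t=\widehat P^{-1/4}u_t$. The fourth root keeps the volatility factor symmetric. Write $x^1,\dots,x^n$ for the values at the sampling dates of fold 1, and $\mathbb E_n$ for their empirical mean.

**Portfolio scores.** For $w\in\mathbb R^d$, define
$$f_w(x)=\frac{(w^\top x)^2}{1+(w^\top x)^2+D^{-2}|w|^2|x|^2}.$$
This is a smoothed indicator that the portfolio return exceeds a threshold in absolute value. Let $J_w\in\mathbb S$ be defined by $\langle J_w,H\rangle=\mathbb E_n\partial_Hf_w$.

Given $W\in\mathbb S$ with $\|W\|_1=1$, start from $R_0=0$ and repeat the following for $k=0,\dots,T-1$.

1. Take a unit eigenvector $v$ of $R_k$ whose eigenvalue $\lambda$ satisfies $|\lambda|=\|R_k\|$.
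2. Among the vectors $v/|v^\top x^i|$ with $v^\top x^i\neq0$, choose $w_k$ to maximize $\gamma_k=\langle J_{w_k},R_k\rangle/\lambda$.
3. Put $c_k=\operatorname{sign}(\lambda)/\gamma_k$ and $R_{k+1}=R_k+W-c_kJ_{w_k}$.

If $R_k=0$, or if no positive $\gamma_k$ is available, take $c_k=0$. The result is
$$b_W=T^{-1}\sum_kc_kf_{w_k}.$$
For other $W$, set $b_W=\|W\|_1b_{W/\|W\|_1}$, with $b_0=0$. This is a perceptron, or herding, recursion (Novikoff, 1962; Welling, 2009). It produces a score with $\mathbb E_n\partial_Hb_W\approx\langle W,H\rangle$.

**Matrix scores.** Let $\widehat\Gamma=\mathbb E_n\Theta$ and $\mathcal LH=(H\widehat\Gamma+\widehat\Gamma H)/2$. Put
$$Q(x)=\mathcal L^{-1}\Theta(x),\quad \Theta_i=\Theta(x^i),\quad Q_i=Q(x^i),\quad \mathcal G=\mathrm{Id}+\frac1n\sum_iQ_i\otimes Q_i .$$
With $E_{kl}=(e_ke_l^\top+e_le_k^\top)/2$, define
$$M=\mathcal G^{-1}\Big\{\frac1n\sum_ib_{Q_i}Q_i+\sum_{k,l}b_{E_{kl}}E_{kl}\Big\},\qquad Z=\frac12Q+\frac1n\sum_ib_{\Theta_i}Q_i. \tag{3}$$
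Combine these by inverse-variance weighting:
$$\mathcal C_1=\mathrm{Id}+\mathbb E_nM\otimes M,\qquad \mathcal C_2=\mathrm{Id}+\mathbb E_nZ\otimes Z,\qquad \mathcal K=(\mathcal C_1^{-1}+\mathcal C_2^{-1})^{-1},$$
$$\Psi=\mathcal K(\mathcal C_1^{-1}M+\mathcal C_2^{-1}Z). \tag{4}$$
If $\widehat\Gamma$ is singular, put $\Psi=0$. The operator $\mathcal K$ is the parallel sum of Anderson and Duffin (1969).

**The statistic.** Let $X_j$ be the mean of $\Psi(x_t)$ over the fold-2 dates in block $j$, minus its mean over all of fold 2. Let $Y_l$ be the mean of $\Psi(x_t)$ over the $l$th chunk of fold 3, and let $j(l)$ be the block containing that chunk. Set
$$a_{kl}=\langle X_{j(k)},Y_l-\bar Y\rangle,\qquad \widehat\lambda=\frac1n\sum_la_{ll},\qquad \widehat V=\frac1{n^2(n-1)}\sum_{k,l}a_{kl}^2,$$
and $\widehat U_T=\widehat\lambda/\sqrt{\widehat V}$, with $0/0=0$. **The test rejects if the scan rejects or if $\widehat U_T>\alpha^{-1/2}$.**

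The numerator is a weighted $U$-statistic in pairs more than $q$ dates apart, as in Juhl and Xiao (2013) and WWXZ. Apart from the preliminary M-estimator, the test requires only polynomially many eigenvector and linear algebra computations.

**Remark 1.** The derivative of the spatial sign score is
$$\tfrac12\mathbb E_n\partial_H\Theta=\mathcal LH-\mathbb E_n\langle\Theta,H\rangle\Theta. \tag{5}$$
The last term is the operator whose spectral gap governs Tyler's (1987) estimator in Franks and Moitra (2020). We assume no such gap. Instead, the portfolio scores in $Z$ cancel this term.

Signs can also be noisy. Their second-moment operator satisfies
$$\|E(d\Theta\otimes d\Theta)\|_{HS}^2\ge d^3\Big(E\sum_k\Theta_{kk}^2\Big)^2.$$
For independent Cauchy coordinates the right side is of order $d^3$, whereas for Gaussian data the left side is of order $d^2$. The score $M$ corrects this.

## 3 Asymptotic Theory

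### 3.1 Asymptotic Size

**Assumption 1.** The process $\{\varepsilon_t\}$ is strictly stationary, with $\beta$-mixing coefficients $\beta(k)\le C_\beta\rho_\beta^k$ for fixed $C_\beta<\infty$ and $\rho_\beta<1$.

**Assumption 2.** The normalization (2) holds. There are $L,\kappa\ge1$ such that, for every unit vector $v$, some $\sigma\in[\kappa^{-1},\kappa]$ satisfies
$$\Pr\big(\sigma\le|v^\top\varepsilon_t|\le2\sigma,\ |\varepsilon_t|\le\kappa\sigma\big)\ge1/L. \tag{6}$$

**Assumption 3.** (a) For a fixed $\chi\geq1$, $\chi^{-1}I\preceq\Sigma_t\preceq\chi I$ for all $t$. (b) Every date belongs to a window on which $\|\Sigma_t-\Sigma_s\|=O(T^{-1/4})$, uniformly. (c) $\Omega\le c_\chi\Delta$, where $c_\chi>0$ is a sufficiently small constant depending only on $\chi$.

**Assumption 4.** $d+L+\kappa=o(T^{1/100})$.

Assumption 1 is the dependence condition of WWXZ. Condition (6) is a small-ball condition in the spirit of Mendelson (2015). It asks each portfolio to put mass $1/L$ in one dyadic band, and it says nothing about the remaining mass. Every fixed law satisfying (2) satisfies (6) for some finite $L$ and $\kappa$. Indeed, for each $v$ an open version of the event has positive probability, this probability is lower semicontinuous in $v$, and the sphere is compact. The constant $\kappa$ enters only through Assumption 4. The test uses neither $L$ nor $\kappa$.

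Assumption 3(b) permits breaks at least $\sqrt T$ dates from each other and from the sample ends, with $1/2$-Hölder variation between them. Part (c) says that $N$ blocks resolve the change.

**Theorem 1.** *Suppose Assumption 1 holds. Under $\mathbb H_0$, the rejection probability is at most $\alpha+o(1)$, uniformly over the dimension, $\Sigma_1$ and the innovation law.*

The proof conditions on folds 0–2. The chunks of fold 3 are then exchangeable up to a negligible error, and $\widehat V$ is the permutation variance of $\widehat\lambda$.

### 3.2 Asymptotic Power

Let $\rho(k)$ be the maximal correlation between $\varepsilon_0$ and $\varepsilon_k$, and put
$$\Lambda=1+\sum_{k\ge1}\min\{\rho(k),(dL)^2\beta(k)\}.$$
For independent innovations $\Lambda=1$. It is bounded when the maximal correlations are uniformly summable. Under Assumption 1, it is always $O(\log(2dL))$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and, for some fixed $\nu\ge1$,*
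$$\Delta^2\ \ge\ \nu\,L^2\Lambda\,\frac{d\sqrt N}{T}. \tag{7}$$
*Then*
$$\liminf_{T\to\infty}\Pr(\text{the test rejects})\ge1-\frac{C}{\alpha\nu},$$
*where $C$ depends only on $\chi$.*

The power therefore tends to one whenever the ratio of $\Delta^2$ to $L^2\Lambda d\sqrt N/T$ diverges. The theorem is informative even for fixed $d$, since $C$ depends on neither the dimension nor the innovation law.

The proof rests on two bounds. The score $M$ is small on average along the observed directions, which gives $\operatorname{tr}(\mathcal C_1\mathcal G)\le CL^2d^2$. The noise in $Z$ is dominated by those same directions, which gives $\mathcal C_2\preceq CL^2\mathcal G$. The parallel sum lies below both $\mathcal C_1$ and $\mathcal C_2$, so
$$\operatorname{tr}\mathcal K^2\le\operatorname{tr}(\mathcal C_1\mathcal C_2)\le CL^4d^2 .$$
The order $d^2$ is that of the corresponding quantity for $\varepsilon_t\varepsilon_t^\top$ under normality.

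### 3.3 Lower Bounds

The first lower bound shows that (7) is optimal for independent innovations, even when their law is known.

**Theorem 3.** *Let $d=o(T^{1/100})$. Fix $\epsilon\in(0,1]$ and $\ell\in\{0\}\cup[1,\infty)$, and put $\bar\ell=\max(\ell,1)$. Let the innovations be i.i.d. copies of $a\,e^{\ell\zeta}g$, where $\zeta\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I)$ are independent and $a$ is fixed by (2). Then Assumptions 1, 2 and 4 hold with $L\le C\bar\ell$.*

*For large $T$, and any test of level $\alpha$ at $\Sigma_t\equiv I$, there is a blockwise constant path that satisfies Assumption 3 with $\chi=2$, has*
$$\Delta^2\ge\epsilon\,\bar\ell^{\,2}d\sqrt N/T,$$
*and gives power at most $\alpha+C\epsilon$. The constant $C$ is absolute.*

The case $\ell=0$ is Gaussian. It adapts the argument of Cai and Ma (2013), with the random signs of Ingster and Suslina (2003). The case $\ell\geq 1$ shows that the factor $L^2$ is needed.

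The second lower bound shows that Assumption 4 cannot be dropped.

**Theorem 4.** *Let $d=3k$, let $T\to\infty$ through even values, and suppose $T^3/d\to0$. There is a class of i.i.d. innovation laws satisfying Assumption 2, with $L=O(1)$ and $\kappa=O(\sqrt d)$, that has the following property. Any test of level $\alpha$ over this class has power at most $\alpha+o(1)$ against some midpoint break with innovations in the class, eigenvalues in $[1,50]$, and $\|\Sigma_T-\Sigma_1\|_F^2=6d$.*

For this break, the left side of (7) exceeds the right side by a factor of order $T$. Hence Theorem 2 fails when $d\gg T^3$.

## 4 Examples

We report no simulations. The examples below evaluate the conditions of Theorem 2. In each one, (2) is imposed.

**Innovation laws.**

(i) *Gaussian scale mixtures.* Let $\varepsilon_t=a\,r\,g$, where $r>0$ is independent of $g\sim\mathcal N(0,I)$ and has a fixed law with $Er^{-2}<\infty$. This covers every multivariate Student law. Condition (2) reads $E(1+|\varepsilon_t|^2)^{-1}=1/(d+1)$. Tightness of $r|g|/\sqrt d$ bounds $a$ below, and $E|g|^{-2}=1/(d-2)$ for $d\geq3$ bounds it above. Hence $L=O(1)$ and $\kappa=O(\sqrt d)$.

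(ii) *Independent symmetric stable coordinates of fixed index.* Every portfolio is a multiple of the same stable variable, so $L=O(1)$. All relevant scales, and hence $\kappa$, are bounded by powers of $d$.

(iii) *Two moments and arbitrary cross-sectional dependence.* Suppose $E\varepsilon_t\varepsilon_t^\top\preceq CI$ and $\Pr(|v^\top\varepsilon_t|\ge c)\ge c$ for all unit $v$. Chebyshev's inequality and a split into dyadic bands give $L=O(1)$ and $\kappa=O(\sqrt d)$.

**Volatility paths.** Suppose Assumptions 1, 2, 3(a) and 4 hold. For a single break at a sample fraction bounded away from 0 and 1, a fixed large $N$ gives Assumption 3(c). The test then has power tending to one when
$$\|\Sigma_T-\Sigma_1\|_F\gg L\sqrt{\Lambda d/T}.$$

For a path with $\|\Sigma_t-\Sigma_s\|_F\le|(t-s)/T|^\gamma$ and $\gamma\in[1/2,1]$, we have $\Omega\le N^{-\gamma}$. Taking $N\asymp(L^2\Lambda d/T)^{-2/(4\gamma+1)}$ gives power tending to one when
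$$\Delta\gg(L^2\Lambda d/T)^{2\gamma/(4\gamma+1)}.$$

## 5 Conclusion

Under Assumptions 1–4, volatility changes can be detected at the Gaussian Frobenius rate, up to the factors $L$ and $\Lambda$, without moments, densities or symmetry. The factor $L$ is necessary, and so is some polynomial relation between dimension and sample size.

The result concerns rates. The constants and the exponent $1/100$ have not been optimized, and the proof gives no guarantee at usual sample sizes. Three questions remain: the largest admissible growth of $d$, the need for the logarithm under serial dependence, and whether Theorem 2 holds without the normalization (2).

## Appendix: Proofs

Throughout, $C$ and $c$ are positive constants depending at most on $\chi$.

### A.1 Preliminaries

**Independent chunks.** The joint law of the chunks is within $T\beta(q)=o(1)$, in total variation, of the product of their marginal laws (Yu, 1994). We therefore treat the chunks as independent in the proofs of Theorems 1 and 2.

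**Uniform deviations.** Let $\{f_a:a\in\mathbb R^p\}$ be bounded by $B$. Suppose that, for each $x$, $f_a(x)$ is a rational function of $a$ of bounded degree with positive denominator, or the indicator of a bounded number of polynomial inequalities of bounded degree. The class then has VC-subgraph dimension $O(p)$ (Goldberg and Jerrum, 1995). For independent $y_1,\dots,y_r$, symmetrization and the entropy integral (van der Vaart and Wellner, 1996, Sections 2.3, 2.6 and 2.14) give
$$E\sup_a\Big|\frac1r\sum_i\{f_a(y_i)-Ef_a(y_i)\}\Big|\le CB\sqrt{p/r}. \tag{A.1}$$

**Smoothness.** Let $\mathcal F$ consist of the functions $f_w$ and the entries of $\Theta$. Every $f\in\mathcal F$ satisfies, for $x\ne0$,
$$|f|\le1,\qquad |x||\nabla f(x)|\le CD,\qquad |x|^2\|\nabla^2f(x)\|\le CD^2. \tag{A.2}$$
For $\Theta$, this follows from homogeneity. For $f_w$, write $f_w(x)=z_0^2/(1+|z|^2)$, where $z=(w^\top x,\,|w|x/D)$ has first coordinate $z_0$. The derivatives of order $k$ in $z$ are $O((1+|z|)^{-k})$. The linear map $x\mapsto z$ has norm at most $2|w|$, and $|z|\ge|w||x|/D$.

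Direct differentiation also gives
$$\|m(Gx)-m(x)\|_F+\|\Theta(Gx)-\Theta(x)\|_F\le C\|G-I\|\quad\text{for }\|G-I\|\le1/2. \tag{A.3}$$

**Lemma A.1.** *Suppose Assumption 2 holds and $d,L,\kappa\le D$. For every invertible $A$,*
$$\min\{\|\log(A^\top A)\|,1\}\le CD^8\,\|Em(A\varepsilon_t)-I/(d+1)\|_F .$$

*Proof.* Write $A=Oe^{sH}$, with $O$ orthogonal, $H\in\mathbb S$, $\|H\|=1$ and $s\ge0$. The right side does not depend on $O$. Let $(\lambda_i,v_i)$ be the eigenpairs of $H$, with $|\lambda_1|=1$, and put $\lambda_0=0$. Take probability weights $p_0\propto1$ and $p_i\propto e^{2s\lambda_i}(v_i^\top\varepsilon_t)^2$.

The function $\psi(s)=\langle H,Em(e^{sH}\varepsilon_t)\rangle=E\sum_ip_i\lambda_i$ satisfies
$$\psi'(s)=2E\sum_{i<j}p_ip_j(\lambda_i-\lambda_j)^2\ge2Ep_0p_1 .$$
For $s\le1$, on the event in (6) with $v=v_1$, we have
$$p_0p_1\ge c\sigma^2/(1+\kappa^2\sigma^2)^2\ge c\kappa^{-6}.$$
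Since $\psi$ is nondecreasing, $\psi(s)-\psi(0)\ge cD^{-7}\min(s,1)$ for all $s\geq0$. The claim follows from (2) and $\|H\|_F\le\sqrt d$. ∎

### A.2 Proof of Theorem 1

Condition on fold 0. Each window contains $r\asymp\sqrt T/q$ sampling dates of fold 1, and $\|m\|_F\le1$. By the bounded differences inequality, a window average is farther than $r^{-1/2}+y$ from its mean with probability at most $e^{-ry^2/2}$. A union bound shows that all window averages are within $o_p(T^{-1/5})$ of their means. This holds under any hypothesis and in any dimension. Under $\mathbb H_0$ the means coincide, so the scan rejects with probability $o(1)$.

Now condition on folds 0–2. Under $\mathbb H_0$, the $Y_l$ are i.i.d. The array $(a_{kl})$ has zero row and column sums. Under a uniform permutation of the $Y_l$, the statistic $\widehat\lambda$ therefore has mean zero and variance $\widehat V$ (Hoeffding, 1951), while $\widehat V$ is unchanged. Chebyshev's inequality gives $\Pr(\widehat U_T>\alpha^{-1/2})\le\alpha$. ∎

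### A.3 Properties of the Score

The following lemma is deterministic.

**Lemma A.2.** *Let $d,L\le D$ and $\widehat\Gamma\succeq cI/d$. Suppose every unit vector has a positive multiple $w$ such that*
$$\mathbb E_n\mathbb I\{1/2\le|w^\top x|\le3,\ |w||x|\le2D\}\ge1/(2L). \tag{A.4}$$
*Then, for all $B,H\in\mathbb S$:*

*(a) $\mathbb E_n\Psi\otimes\Psi\preceq2\mathcal K$, $\ \mathcal K\succeq\mathrm{Id}/2$, and $\|\mathcal K\|_{HS}\le CL^2d$;*

*(b) $\sup_x|\langle B,\Psi(x)\rangle|\le CLd\,\langle B,\mathcal KB\rangle^{1/2}$;*

*(c) $\|\mathbb E_n\partial_H\Psi-H\|_F\le CD^5T^{-1/2}\|H\|_F$;*

*(d) $\langle B,\Psi\rangle$ is a linear combination of members of $\mathcal F$, with absolute coefficients summing to at most $CD^{7/2}\|B\|_F$.*

*Proof.* **Step 1: portfolio scores.** Let $R\ne0$ be symmetric, and let $w$ be an eigenvector with eigenvalue $\lambda$, where $|\lambda|=\|R\|$. Put $y=(w^\top x)^2$ and $z=|w|^2|x|^2/D^2$. Then $\partial_Ry=2\lambda y$ and $|\partial_Rz|\le2|\lambda|z$. Hence, for every $x$,
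$$\frac{\partial_Rf_w(x)}{\lambda}\ge\frac{2y(1+z)-2yz}{(1+y+z)^2}=\frac{2y}{(1+y+z)^2}\ge0. \tag{A.5}$$

At step $k$ of the recursion, take a multiple $w$ of $v$ satisfying (A.4). Divide it by the smallest value of $|w^\top x^i|$ among the points counted in (A.4). The result is one of the candidates for $w_k$. For that candidate, all the counted points have $1\le y\le36$ and $z\le16$. Thus (A.5) gives $\gamma_k\ge c/L$, so $|c_k|\le CL$.

For $\|W\|_1=1$, we have $\langle R_k,c_kJ_{w_k}\rangle=\|R_k\|\ge\langle R_k,W\rangle$. Also $\|J_w\|_F\le CD$ by (A.2). Therefore
$$\|R_{k+1}\|_F^2\le\|R_k\|_F^2+\|W-c_kJ_{w_k}\|_F^2\le\|R_k\|_F^2+CL^2D^2 .$$
Since $\mathbb E_n\partial_Hb_W=\langle W-R_T/T,H\rangle$, we obtain, for every $W$,
$$|b_W|\le CL\|W\|_1,\qquad |\mathbb E_n\partial_Hb_W-\langle W,H\rangle|\le CLDT^{-1/2}\|W\|_1\|H\|_F. \tag{A.6}$$
The absolute coefficients of $b_W$ also sum to at most $CL\|W\|_1$.

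**Step 2: the two matrix scores.** The formula
$$\mathcal L^{-1}W=2\int_0^\infty e^{-s\widehat\Gamma}We^{-s\widehat\Gamma}\,ds$$
shows that $\|Q(x)\|_1\le Cd$. Hence $\operatorname{tr}\mathcal G\le Cd^2$.

For each $x$, the matrix $M(x)$ minimizes
$$\frac1n\sum_i\{b_{Q_i}(x)-\langle Q_i,B\rangle\}^2+\sum_{k,l}\{b_{E_{kl}}(x)-B_{kl}\}^2$$
over $B\in\mathbb S$. Least-squares projection is a contraction, so (A.6) gives
$$\|M(x)\|_F^2\le\langle M(x),\mathcal GM(x)\rangle\le\frac1n\sum_ib_{Q_i}(x)^2+\sum_{k,l}b_{E_{kl}}(x)^2\le CL^2d^2 .$$
Consequently,
$$\operatorname{tr}(\mathcal C_1\mathcal G)\le CL^2d^2. \tag{A.7}$$

Next, $\|Z(x)\|_F\le CLd$. By (A.6) and the Cauchy–Schwarz inequality,
$$\mathbb E_n\langle B,Z\rangle^2\le CL^2\,\frac1n\sum_i\langle B,Q_i\rangle^2.$$
Hence
$$\mathcal C_2\preceq CL^2\mathcal G. \tag{A.8}$$

If the derivatives in (A.6) were exact, least squares would give $\mathbb E_n\partial_HM=H$, and (5) would give $\mathbb E_n\partial_HZ=H$. Applying the preceding bounds to the errors in (A.6) yields
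$$\|\mathbb E_n\partial_HM-H\|_F+\|\mathbb E_n\partial_HZ-H\|_F\le CLdDT^{-1/2}\|H\|_F. \tag{A.9}$$

**Step 3: the combination.** We have $\mathrm{Id}/2\preceq\mathcal K\preceq\mathcal C_i$ for $i=1,2$. By (A.7) and (A.8),
$$\operatorname{tr}\mathcal K^2\le\operatorname{tr}(\mathcal K\mathcal C_2)\le\operatorname{tr}(\mathcal C_1\mathcal C_2)\le CL^4d^2 .$$
Put $B_i=\mathcal C_i^{-1}\mathcal KB$. Then $B_1+B_2=B$ and $\langle B,\Psi\rangle=\langle B_1,M\rangle+\langle B_2,Z\rangle$. Moreover,
$$\sum_i\|B_i\|_F^2\le\sum_i\langle B_i,\mathcal C_iB_i\rangle=\langle B,\mathcal KB\rangle\le CL^2d\,\|B\|_F^2. \tag{A.10}$$
Parts (a) and (b) follow, and (A.9) gives (c).

For (d), expand $\langle B_1,M\rangle$ using (3). The Cauchy–Schwarz inequality bounds its coefficient sum by
$$CLd\,\langle B_1,\mathcal G^{-1}B_1\rangle^{1/2}\le CLd\|B_1\|_F.$$
The coefficient sum of $\langle B_2,Z\rangle$ is at most $d\|\mathcal L^{-1}B_2\|_F+CLd\|B_2\|_F\le CD^2\|B_2\|_F$. Now apply (A.10). ∎

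### A.4 Proof of Theorem 2

**Step 1: reduction to small changes.** For $P$ with condition number at most $D$, put $\mu_t(P)=Em(P^{-1/2}u_t)$. By (A.3), this matrix varies by $O(DT^{-1/4})=o(T^{-1/5})$ on each window supplied by Assumption 3(b). The first window is one of these.

Apply (A.1) to each of the $d^2$ entries of $m(Ax)$, with parameter $A$. The average defining $\widehat P$ differs from $\mu_1(P)$, uniformly in $P$, by
$$O_p(d^3q^{1/2}T^{-1/4})+o(T^{-1/5})=o_p(T^{-1/5}).$$
Since $\mu_1(\Sigma_1)=I/(d+1)$, with probability tending to one an approximate solution exists and
$$\|\mu_1(\widehat P)-I/(d+1)\|_F\le2T^{-1/5}.$$

Condition on fold 0, on this event. If $\|\mu_t(\widehat P)-\mu_1(\widehat P)\|_F>2T^{-1/5}$ for some $t$, the scan rejects with probability tending to one, by the concentration bound in Section A.2.

Otherwise, Lemma A.1 with $A=\widehat P^{-1/2}\Sigma_t^{1/2}$ gives, for all $t$,
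$$e^{-\eta}\widehat P\preceq\Sigma_t\preceq e^{\eta}\widehat P,\qquad \eta=CD^8T^{-1/5}.$$
The square root is operator monotone. Hence, for large $T$,
$$x_t=S_t\tilde\varepsilon_t,\qquad S_t=\widehat P^{-1/4}\Sigma_t^{1/2}\widehat P^{-1/4}\in\mathbb S,\qquad \|S_t-I\|\le\delta:=T^{-1/10},$$
where $\tilde\varepsilon_t=\widehat P^{1/4}\varepsilon_t$.

The eigenvalues of $\widehat P$ lie in $[1/(2\chi),2\chi]$. Thus $\tilde\varepsilon_t$ satisfies (6) with the same $L$ and with $\kappa$ replaced by $C\kappa\le D$. Since $\Theta\succeq m$, condition (2) gives $E\Theta(\tilde\varepsilon_t)\succeq cI/d$.

Define $\tilde\Delta$ and $\tilde\Omega$ from $S_t$ as $\Delta$ and $\Omega$ were defined from $\Sigma_t$. The map $\Sigma_t\mapsto S_t$ is bi-Lipschitz in Frobenius norm, with constants depending only on $\chi$. Each variation is an average of pairwise squared distances. Hence $\tilde\Delta\ge c\Delta$ and $\tilde\Omega\le C\Omega$. Choose $c_\chi$ so that $\tilde\Omega\le\tilde\Delta/10$.

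**Step 2: population properties of the score.** Take $w=v/\sigma$ in (6) for $\tilde\varepsilon_t$. Since $\delta D\le1/2$, that event implies the event in (A.4) for $x_t$. By (A.1) and (A.3), the hypotheses of Lemma A.2 hold with probability tending to one.

Apply (A.1) also to the products $ff'$ and to the entries of $\nabla f(x)x^\top$, for $f,f'\in\mathcal F$. Their empirical means are uniformly within $O_p(D^6n^{-1/2})=o_p(\delta)$ of their expectations, with the Frobenius norm used in the second case. Condition on fold 1, on these events.

Let $S,S'\in\mathbb S$ be within $\delta$ of $I$. Taylor's theorem and (A.2) give, uniformly over $\mathcal F$,
$$|Ef(S\tilde\varepsilon_t)-Ef(S'\tilde\varepsilon_t)-\mathbb E_n\partial_{S-S'}f|\le CD^2\delta\|S-S'\|_F,$$
$$|E(ff')(S\tilde\varepsilon_t)-\mathbb E_nff'|\le CD\delta .$$
Now use Lemma A.2(a), (c) and (d), noting that $D^{11/2}\delta\to0$ and $D^8\delta\to0$. With $\mu(S)=E\Psi(S\tilde\varepsilon_t)$, we obtain
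$$\|\mu(S)-\mu(S')-(S-S')\|_F\le o(1)\|S-S'\|_F,\qquad E\,\Psi(x_t)\otimes\Psi(x_t)\preceq3\mathcal K, \tag{A.11}$$
for dates $t$ in folds 2 and 3.

By (A.11) and Lemma A.2(b), the lag-$k$ covariance of $\langle B,\Psi(x_t)\rangle$ within a chunk is at most
$$C\min\{\rho(k),(dL)^2\beta(k)\}\langle B,\mathcal KB\rangle$$
in absolute value. Each chunk mean therefore has covariance operator at most $C\Lambda\mathcal K/q$. Each block mean within fold 2 or 3 has covariance operator at most
$$\Xi=C\Lambda N\mathcal K/T,\qquad\text{where}\quad \|\Xi\|_{HS}\le CN\tau,\quad \tau=L^2\Lambda d/T. \tag{A.12}$$

**Step 3: the statistic.** Define $X_j'$ from fold 3 as $X_j$ was defined from fold 2. Then $\widehat\lambda=N^{-1}\sum_j\langle X_j,X_j'\rangle$, and the two arrays are independent.

Let $h_j$ be the mean of $S_t$ on block $j$ minus the overall mean $\bar S$. Then $N^{-1}\sum_j\|h_j\|_F^2=\tilde\Delta^2-\tilde\Omega^2$. Each fold contains one eighth of every block. Jensen's inequality and (A.11) give
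$$\Big(\frac1N\sum_j\|EX_j-h_j\|_F^2\Big)^{1/2}\le\sqrt8\,\tilde\Omega+o(\tilde\Delta),$$
and the same bound holds for $X_j'$. Thus
$$E\widehat\lambda\ge\{0.99-0.2\sqrt8-0.08-o(1)\}\tilde\Delta^2\ge\tilde\Delta^2/4 .$$

Before centering, the block means are independent. Hence (A.12) gives
$$\operatorname{Var}\widehat\lambda\le N^{-2}\{CN\tilde\Delta^2\|\Xi\|_{HS}+N\|\Xi\|_{HS}^2\}\le C(\tau\tilde\Delta^2+N\tau^2).$$

Replacing $\bar Y$ by $\mu(\bar S)$ can only increase $\widehat V$. Also, $n^{-1}\sum_l\|EY_l-\mu(\bar S)\|_F^2\le C\tilde\Delta^2$. It follows that
$$E\widehat V\le\frac C{nN}\sum_jE\Big\{\frac\Lambda q\langle X_j,\mathcal KX_j\rangle+\tilde\Delta^2\|X_j\|_F^2\Big\}.$$
The two averages on the right satisfy
$$\frac1N\sum_jE\langle X_j,\mathcal KX_j\rangle\le C\|\mathcal K\|_{HS}\tilde\Delta^2+\operatorname{tr}(\mathcal K\Xi),\qquad \frac1N\sum_jE\|X_j\|_F^2\le C\tilde\Delta^2+\operatorname{tr}\Xi.$$
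Since $\operatorname{tr}\Xi\le d\|\Xi\|_{HS}$ and $dN/n\to0$, we conclude that
$$E\widehat V\le C(\tau\tilde\Delta^2+N\tau^2)+o(\tilde\Delta^4).$$

By (7), both $\operatorname{Var}\widehat\lambda$ and $E\widehat V$ are at most $\{C/\nu+o(1)\}\tilde\Delta^4$. The inequalities of Chebyshev and Markov show that
$$\widehat\lambda>\tilde\Delta^2/8\quad\text{and}\quad\widehat V<\alpha\tilde\Delta^4/64$$
with probability at least $1-C/(\alpha\nu)-o(1)$. On this event $\widehat U_T>\alpha^{-1/2}$. ∎

### A.5 Proof of Theorem 3

Example (i) gives $a\asymp1$ and $\kappa=O(\sqrt d)$ for fixed $\ell$. Take $\sigma=a$ in (6). The event
$$\{1\le e^{\ell\zeta}\le\sqrt2,\ \ 1\le|v^\top g|\le\sqrt2,\ \ |g|\le C\sqrt d\}$$
has probability at least $c/\bar\ell$, so $L\le C\bar\ell$.

It suffices to consider small $\epsilon$. Put $r=T/N$, and let the $\xi_j$ be independent random signs. Set $\Sigma_t=I$ on the even blocks, and perturb the odd blocks as follows.

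*Case $\ell=0$.* On odd block $j$, let $\Sigma_t=I+\delta\xi_jv_jv_j^\top$. The $v_j$ are independent and uniform on the sphere, and $\delta^2=5\epsilon d\sqrt N/T$. Then $\Delta^2\ge2\delta^2/9$.

Under the null, the product of the one-observation likelihood ratios for covariances $I+A$ and $I+B$ has mean $\det(I-AB)^{-1/2}$. With $y=\delta^2(v^\top v')^2$ for independent $v$ and $v'$, the mixture likelihood ratio of one block has second moment
$$\tfrac12E\{(1-y)^{-r/2}+(1+y)^{-r/2}\}\le1+CE(ry)^2e^{ry}\le1+C\epsilon^2/N .$$
The last step uses the uniformly subexponential tail of $d(v^\top v')^2$.

*Case $\ell\ge1$.* On odd block $j$, let $\Sigma_t=e^{2\delta\xi_j}I$, with $\delta^2=C\epsilon\ell^2\sqrt N/T$. Then $\Delta^2\ge\epsilon\ell^2d\sqrt N/T$. Revealing the vectors $g_t$ can only help the test. What remains is the Gaussian sample $\ell\zeta_t+\delta\xi_j$. The second moment for one block is $\cosh(r\delta^2/\ell^2)\le1+C\epsilon^2/N$.

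In both cases, the mixture is within $C\epsilon$ of the null in total variation. Some path in its support therefore gives power at most $\alpha+C\epsilon$.

Finally, $\delta\to0$ and $\Omega=0$, which give Assumption 3(a) and (c). Part (b) holds because either $N\le\sqrt T$ or $\delta=O(T^{-1/4})$. ∎

### A.6 Proof of Theorem 4

For an orthogonal matrix $O$, let
$$\varepsilon_t=a(\sqrt d\,\xi_tOe_{i_t}+g_t).$$
Here the $\xi_t$ are random signs, the $i_t$ are uniform on $\{1,\dots,d\}$, and $g_t\sim\mathcal N(0,I)$, all independently. This law is invariant under signed permutations in the basis $O$. Hence (2) holds for a suitable $a$, and $a\asymp1$ as in Example (i). Example (iii) gives $L=O(1)$ and $\kappa=O(\sqrt d)$. These laws form the required class.

Put $\omega=99/2$ and
$$\Sigma^{(1)}=\operatorname{diag}(I_k,4I_k,\omega I_k),\qquad \Sigma^{(2)}=\operatorname{diag}(4I_k,I_k,\omega I_k).$$
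Under the null, use $\Sigma^{(1)}$ throughout. Under the alternative, switch to $\Sigma^{(2)}$ at the midpoint. The squared Frobenius distance is $18k=6d$.

Draw $O$ from Haar measure, and apply a further independent Haar rotation to all observations. Conditionally on these rotations, the data follow (1) with innovations in the class. Unconditionally, their law is determined by that of their Gram matrix. It therefore suffices to show that the two Gram laws are $o(1)$ apart in total variation.

We use Theorem 4 of Bubeck et al. (2016); see also Jiang and Li (2015). It states that, if $T^3/k\to0$, a standard $T\times T$ Wishart matrix with $k$ degrees of freedom is within $o(1)$ of $kI+\sqrt k\,\mathsf M$ in total variation. Here $\mathsf M$ is symmetric with independent centered Gaussian entries, of variance 1 off the diagonal and 2 on it.

The indices $i_t$ are distinct with probability $1-O(T^2/d)$. On that event, the vectors $\xi_tOe_{i_t}$ form a Haar orthonormal frame. Represent the frame as $\mathsf X(\mathsf X^\top\mathsf X)^{-1/2}$, where $\mathsf X$ is a standard Gaussian $d\times T$ matrix.

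Split the rows into three groups of size $k$, indexed by $b$. Write $\mathsf X_b^\top\mathsf X_b=kI+F_b$ and $\bar F=\frac13\sum_bF_b$, so that $\|F_b\|=O_p(\sqrt{kT})$. In group $b$, the Gram matrix of the frame scaled by $\sqrt d$ is
$$A_b^2=(I+\bar F/k)^{-1/2}(kI+F_b)(I+\bar F/k)^{-1/2}=kI+F_b-\bar F+O_p(T),$$
in operator norm. Its positive root satisfies $A_b=\sqrt kI+O_p(\sqrt T)$.

In each group, decompose the Gaussian noise along the span of the frame and its orthogonal complement. The three group Gram matrices of $\varepsilon_t/a$ then have the joint law of
$$G_b=(A_b+N_b)^\top(A_b+N_b)+W_b .$$
The $N_b$ are standard Gaussian $T\times T$ matrices, and the $W_b$ are Wishart with $k-T$ degrees of freedom. They are independent of each other and of $\mathsf X$. Expanding,
$$G_b=kI+F_b-\bar F+\sqrt k(N_b+N_b^\top)+W_b+\mathcal R_b,$$
where $\|\mathcal R_b\|_F=O_p(T^{3/2})=o_p(\sqrt k)$ and the $\mathcal R_b$ are independent of the $W_b$.

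We now make three replacements, each at a cost of $o(1)$ in total variation.

1. Replace each $W_b$ by $kI+\sqrt k\,\mathsf M_b'$. The change from $k-T$ to $k$ is negligible because $T^3/k\to0$.
2. Remove $\mathcal R_b$. Conditionally, it shifts this Gaussian matrix by $o_p(\sqrt k)$ in Frobenius norm.
3. Replace each $F_b$ by $\sqrt k\,\mathsf M_b$.

After these steps, the vectors $(G_1^{(s,t)},G_2^{(s,t)},G_3^{(s,t)})$, $s\le t$, are independent and Gaussian. Their means are $2k\,\mathbb I\{s=t\}\mathbf 1$, and their covariance matrices are
$$k(1+\mathbb I\{s=t\})\big(4I_3-\tfrac13\mathbf 1\mathbf 1^\top\big).$$

Up to the common factor $a^2$, the observed Gram entry is $\sum_b\theta_bG_b^{(s,t)}$. Within a regime, $\theta$ equals $(1,4,\omega)$ or $(4,1,\omega)$, and these choices give the same means and variances. Across regimes, $\theta=(2,2,\omega)$ and $s\ne t$, so the mean is zero. The variance is also unchanged, because
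$$4(17+\omega^2)-\tfrac13(5+\omega)^2=4(8+\omega^2)-\tfrac13(4+\omega)^2\qquad\text{for }\omega=99/2 .$$
The Gaussian approximations under the null and the alternative are therefore identical. The average power over the rotations is at most $\alpha+o(1)$, and some choice of rotations gives the claim. ∎

## References

Anderson, W. N. and R. J. Duffin (1969). Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications* 26.

Aue, A., S. Hörmann, L. Horváth and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *Annals of Statistics* 37.

Bubeck, S., J. Ding, R. Eldan and M. Z. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.

Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Diakonikolas, I. and D. M. Kane (2021). The sample complexity of robust covariance testing. arXiv:2012.15802.

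Dörnemann, N. (2025). Two-sample covariance inference in high-dimensional elliptical models. arXiv:2507.02640.

Dümbgen, L., M. Pauly and T. Schweizer (2015). M-functionals of multivariate scatter. *Statistics Surveys* 9.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Franks, C. and A. Moitra (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Hafner, C. M. and O. Linton (2010). Efficient estimation of a multivariate multiplicative volatility model. *Journal of Econometrics* 159.

Hallin, M. and D. Paindaveine (2008). Optimal rank-based tests for homogeneity of scatter. *Annals of Statistics* 36.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics* 22.

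Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jiang, T. and D. Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability* 28.

Juhl, T. and Z. Xiao (2013). Nonparametric tests of moment condition stability. *Econometric Theory* 29.

Kent, J. T. and D. E. Tyler (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics* 19.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics* 40.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* 62.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata*.

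Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Welling, M. (2009). Herding dynamical weights to learn. *Proceedings of the International Conference on Machine Learning*.

Wu, J., R. Wu, Z. Xiao and M. Zhang (2026). Robust nonparametric testing for structural changes in multivariate volatility via multiple quantiles. arXiv:2608.25310.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.

Zou, C., L. Peng, L. Feng and Z. Wang (2014). Multivariate sign-based high-dimensional tests for sphericity. *Biometrika* 101.
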